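# One Weight per Prototype: An Exponential Gap between Two and Three Classes for Monotone Distance Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leveraged nearest neighbor rules attach one learned coefficient to each training example and let the example vote for its own class. We determine what this economy costs. Call a *vote* any rule in which each example supports its own class by a nonincreasing function of its Euclidean distance to the query. These functions may be chosen separately, after seeing the whole sample.

For data in the unit ball that are linearly separable with a small margin $\gamma$, votes learn two classes to a fixed accuracy from $O(1/\gamma^2)$ examples. We prove that for every number $C\ge3$ of classes, the worst-case sample size is $\exp(\Theta(1/\gamma^2))$, with constants independent of $C$ and of the dimension. The lower bound does not depend on the training algorithm, and it holds on a problem that one-versus-all learns from $O(1/\gamma^2)$ examples. It extends to votes among the $k$ nearest prototypes for fixed $k$, and to Gaussian votes with signed coefficients and a common bandwidth. When $C$ is the square of a prime, we give linearly separable problems on which every vote has accuracy at most $8/\sqrt C$ until the sample is exponential in the number of irrelevant features.

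The upper bound comes from storing the mistakes of a Gaussian vote. It needs only that some unknown Mahalanobis metric of trace at most one separates the classes.

## 1 Introduction

We study multiclass classification by weighted voting among labeled prototypes. Piro, Nock, Nielsen and Barlaud [1] proposed to learn the weights by boosting. Their rule, MLNN, is inherently multiclass: a prototype receives one coefficient, where a one-versus-all rule gives it one per class. In their experiments this is cheaper and more accurate than one-versus-all, and with a Gaussian kernel it comes close to metric learning [2]. Their theorems concern the training risk, and their rate requires a weak learning assumption. Two questions remain. Is one coefficient per prototype enough for multiclass learning? Can learning the coefficients replace learning the metric?

Existing theory does not settle either question. Some prototype rules are consistent in every separable metric space [3,4], but consistency gives no sample size. Condensing by nets has guarantees that are exponential in the doubling dimension [5], and weighted distances can reduce the number of prototypes [6]. Irrelevant features have long been known to harm the unweighted rule [7]. For two classes, however, learned weights remove this difficulty, since the kernel perceptron [8,9] is itself a weighted vote.

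On the multiclass side, machines with one dual variable per example were proposed in [10]. Comparisons of multiclass methods have examined losses [11] and reductions to binary linear classifiers [12]. A recent superpolynomial lower bound [13] concerns one algorithm, the multiclass perceptron, without a margin assumption. We know of no earlier bound that separates two classes from three for all choices of prototype weights.

We show that one coefficient per prototype is always enough for large-margin data, at a price that is independent of the dimension and of the number of classes. From three classes on, that price is exponential in $1/\gamma^2$. The obstacle is the form of the rule: with fewer examples, a good choice of weights may not exist. Changing the loss, selecting prototypes, or fitting a separate decreasing kernel to each prototype does not help.

The closest work to our upper bound is that of Christiansen [14], who analyzes Hart's condensing rule [15] as a multiclass perceptron. His bound is expressed through the margin in the feature space of a sufficiently narrow, data-dependent Gaussian kernel. Ours uses an explicit bandwidth and depends only on the separation of the classes under the best metric of trace one. Magen and Shamir [16] showed that Lipschitz functions of a linear map with bounded Frobenius norm have dimension-free, exponential sample complexity. We obtain guarantees of that kind for plain Euclidean votes.

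Sec. 2 defines votes and states the main theorem and the upper bounds. Sec. 3 presents the hard distributions and the lower bounds. Sec. 4 concludes. Complete proofs are in the appendix.

## 2 Method

### 2.1 Problem statement and notations

The sample consists of $m$ examples $(x_j,y_j)$, with $x_j$ in a Euclidean space and $y_j\in\{1,\dots,C\}$. We write $e_c$ for the $c$-th basis vector of $\mathbb R^C$ and $[\cdot]$ for an indicator. A rule with scores $h_1,\dots,h_C$ predicts the class of largest score, with ties going to the smallest index. Its *error* is the probability that it misclassifies a fresh example.

A distribution or sequence of examples in the unit ball has *margin* $\gamma$ if there are vectors $w_1,\dots,w_C$ with $\sum_c\|w_c\|^2\le1$ such that every example $(x,y)$ satisfies

$$\langle w_y-w_c,x\rangle\ge\gamma\qquad\text{for all }c\ne y. \tag{1}$$

For a positive semidefinite matrix $M$, let $\|v\|_M^2=v^\top Mv$. Examples in the unit ball are *$\delta$-separated* if, for some such $M$ with $\operatorname{tr}M\le1$, any two examples with different labels satisfy $\|x-x'\|_M\ge\delta$. This places no restriction on the shapes of the classes.

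Margin $\gamma$ implies $\sqrt2\gamma$-separation. Indeed, take $M=\sum_cw_cw_c^\top$. For labels $y\ne y'$, (1) gives $\langle w_y-w_{y'},x-x'\rangle\ge2\gamma$, and hence $\|x-x'\|_M^2\ge2\gamma^2$.

### 2.2 (Leveraged) votes

A *vote* on the sample is a rule with scores

$$h_c(x)=o_c+\sum_{j:\,y_j=c}\varphi_j\big(\|x-x_j\|^2\big), \tag{2}$$

where the $o_c$ are real offsets and each $\varphi_j:\mathbb R\to\mathbb R$ is nonincreasing. All of these may depend on the sample in any way. Setting $\varphi_j=0$ discards example $j$.

The leveraged rule of [1] has scores $\sum_j\alpha_jK(x,x_j)y_{jc}$, where $y_{jc}=(C[y_j=c]-1)/(C-1)$. It predicts the same class as the scores $\sum_{j:y_j=c}\alpha_jK(x,x_j)$. It is therefore a vote whenever $\alpha_j\ge0$ and $K$ is a nonincreasing function of distance. Parzen classifiers with individual bandwidths and weighted votes of balls are also of the form (2).

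Let $K_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. We consider two further families.

- A *$k$-truncated vote* retains any subset of the sample, and restricts the sum in (2) to the $k$ retained examples nearest to $x$. Constant functions $\varphi_j$ give the leveraged $k$-NN rule with coefficients of either sign.
- A *signed Gaussian vote* has scores $\sum_{j:y_j=c}\alpha_jK_\sigma(x,x_j)$, with arbitrary real $\alpha_j$ and any $\sigma>0$.

### 2.3 Learning the coefficients

The upper bounds use Hart's idea of storing mistakes [15], applied to a Gaussian vote. For two classes this is the kernel perceptron [8]. For more classes it differs from the multiclass perceptron, because a stored example never casts a negative vote against a chosen rival.

> **Algorithm 1:** Condensed Gaussian vote
>
> **Input:** a bandwidth $\sigma$ and a sequence of examples. Start with an empty list $\mathcal P$.
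>
> **For** each example $(x,y)$:
>
> **[I.0]** Predict with the scores $h_c(x)=\sum_{(x',y')\in\mathcal P:\ y'=c}K_\sigma(x,x')$.
>
> **[I.1]** If the prediction differs from $y$, append $(x,y)$ to $\mathcal P$.

An example may be appended several times. Its multiplicity is then its leveraging coefficient.

### 2.4 Properties of votes

Let $m_C(\gamma)$ be the least $m$ with the following property. In every dimension, some possibly randomized learner maps $m$ independent examples, from any $C$-class distribution of margin $\gamma$, to a vote on those examples with expected error at most $1/25$.

**Theorem 1.** *There are absolute constants $\beta_0>0$ and $\gamma_0\in(0,1]$ such that, for all $0<\gamma\le\gamma_0$,*

$$m_2(\gamma)\le\frac{137}{\gamma^2},\qquad\text{while}\qquad e^{\beta_0/\gamma^2}\le m_C(\gamma)\le51\,e^{2/\gamma^2}\quad\text{for every }C\ge3 .$$

The two-class bound is classical. The lower bound follows from Theorem 4 in Sec. 3, and the upper bounds follow from the next result.

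**Theorem 2.** *On any $\delta$-separated sequence, in any dimension and with any number of classes, Algorithm 1 with $\sigma=\delta/2$ makes at most $2e^{4/\delta^2}$ mistakes. On a two-class sequence of margin $\gamma$, Algorithm 1 with $\sigma=1$ makes at most $2e/\gamma^2$ mistakes.*

The algorithm never sees the metric $M$. Cycling through a finite $\delta$-separated sample condenses it to at most $2e^{4/\delta^2}$ prototypes with no training error.

The proof also supplies a weak learning guarantee. Define the edge matrix by $r_{ij}=K_\sigma(x_i,x_j)$ if $y_i=y_j$, and $r_{ij}=-K_\sigma(x_i,x_j)$ otherwise. Take a $\delta$-separated sample and $\sigma=\delta/2$. By (9) below, every probability vector $a$ admits an index $j$ with $\sum_ia_ir_{ij}\ge\frac12e^{-4/\delta^2}$.

The same inequality that underlies Theorem 2 handles noisy labels. Let $\eta(x)=\mathbb E[e_Y\mid X=x]$ be the vector of class probabilities. Define recursively

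$$\alpha_t=\frac1{1+\sum_{j<t}\alpha_jK_\sigma(x_t,x_j)},\qquad \hat\eta_t(x)=\frac{\sum_{j<t}\alpha_jK_\sigma(x,x_j)\,e_{y_j}}{1+\sum_{j<t}\alpha_jK_\sigma(x,x_j)} . \tag{3}$$

These coefficients do not use the labels. They are a one-pass analogue of the doubly stochastic scaling of a Gaussian kernel, studied for example in [17]. Predicting the largest coordinate of $\hat\eta_t$ is a vote.

**Theorem 3.** *Let $X$ lie in the unit ball. Suppose that $\|\eta(x)-\eta(x')\|\le\lambda\|x-x'\|_M$ on its support, for some positive semidefinite $M$ with $\operatorname{tr}M\le1$. Let $m\ge2$ and $\sigma^2=2/\ln m$, and draw $t$ uniformly from $\{1,\dots,m\}$. Then*

$$\mathbb E\|\hat\eta_t(X)-\eta(X)\|^2\le\frac{2\lambda^2}{\ln m}+\frac3{m^{1/4}} .$$

*For $\lambda\le1$, every estimator has worst-case risk at least $\lambda^2/(9\lceil8\ln(2m)\rceil)$ over these distributions and all dimensions, even if it is given $M$.*

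Thus, for fixed $\lambda\in(0,1]$, knowing the metric does not improve the order of the worst-case rate. Sec. 3 shows that it can still save an exponential factor on particular problems.

## 3 Hard categorization problems

### 3.1 The distributions

A *design* is a family of $q$-element sets of classes, called *sites*, in which two distinct sites share at most one class. We use two designs.

**Triangle.** Here $C=3$ and $q=2$. The sites are the three pairs of classes.

**Plane.** Here $q$ is prime and the $C=q^2$ classes are the points of $\mathbb F_q^2$. The sites are the $q^2$ non-vertical lines.

A *type* is a pair $(A,y)$, where $A$ is a site and $y\in A$. Put $L=500$, let $\mathbf 1_A\in\mathbb R^C$ be the indicator vector of $A$, and define

$$z_{A,y}=(e_y-L\mathbf 1_A,\ e_y)\in\mathbb R^{2C}. \tag{4}$$

To draw an example, choose a uniform type $(A,y)$ and an independent $\xi\sim N(0,I_d)$. The feature vector is $x=(z_{A,y},\xi)$ and the label is $y$.

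These problems are easy. The second block of coordinates displays the label, and the last $d$ coordinates are irrelevant. In particular, each class is linearly separable from the union of the others.

### 3.2 Categorization results

**Theorem 4.** *Fix one of these designs and an integer $k\ge1$. There are $\beta>0$ and $d_0$, depending only on $q$ and $k$, with the following property. If $d\ge d_0$ and $m\le e^{\beta d}$, then with probability at least $1-e^{-\beta d}$ over the sample:*

*(i) for the triangle, every vote, every $k$-truncated vote and every signed Gaussian vote has error at least $1/20$;*

*(ii) for the plane, every vote and every $k$-truncated vote has error at least $1-8/\sqrt C$.*

The conclusion holds for all these rules at once. It therefore applies even to a learner that knows the distribution.

It also covers the weighted-distance nearest neighbor rule of [6], which minimizes $\|x-x_j\|/\omega_j$ over the retained examples. Outside a null set of ties, that rule is the limit of the votes $\varphi_j(u)=e^{-nu/\omega_j^2}$ as $n\to\infty$.

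By contrast, one-versus-all learns the triangle from $O(d)$ examples. After the truncation and rescaling in Sec. 5.7, each of its three binary problems has margin of order $d^{-1/2}$, and Theorem 2 applies. A metric that projects on the label coordinates needs only one prototype per class.

The mechanism is a conflict between comparisons. In the triangle, each prototype helps to separate the two classes at its own site, through a difference of $4$ in squared distance. It works against the separation at the other site containing its class, through a difference of $996$. A steeply decreasing $\varphi_j$ suppresses the harmful effect, because the other site is farther away. But a steep vote is governed by the fluctuations of the irrelevant coordinates, unless the prototypes are exponentially numerous. The proof treats all decreasing functions together, by moving the query slightly toward one prototype at a time.

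## 4 Conclusion

For large-margin data, one nonnegative coefficient per prototype suffices in every dimension and for any number of classes. For votes that decrease with Euclidean distance, the worst-case sample size jumps from $O(1/\gamma^2)$ to $\exp(\Theta(1/\gamma^2))$ when a third class is added. Further classes do not change the order of the exponent.

These are worst-case statements, and the constant $\beta$ in our proof is very small. They do not contradict the experiments in [1]. The lower bound does not cover bandwidths that depend on the query, truncation with $k$ growing with $d$, or signed coefficients with general kernels. It remains open whether some radial kernel with signed coefficients restores a polynomial bound.

## References

1. Piro, P., Nock, R., Nielsen, F., Barlaud, M.: Multi-class leveraged $k$-NN for image classification. In: ACCV (2010)
2. Davis, J.V., Kulis, B., Jain, P., Sra, S., Dhillon, I.S.: Information-theoretic metric learning. In: ICML (2007)
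3. Hanneke, S., Kontorovich, A., Sabato, S., Weiss, R.: Universal Bayes consistency in metric spaces. Ann. Statist. **49** (2021)
4. Györfi, L., Weiss, R.: Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. JMLR **22** (2021)
5. Gottlieb, L.-A., Kontorovich, A., Nisnevitch, P.: Near-optimal sample compression for nearest neighbors. In: NIPS (2014)
6. Gottlieb, L.-A., Sharabi, T., Weiss, R.: Weighted distance nearest neighbor condensing. arXiv:2310.15951 (2023)
7. Langley, P., Iba, W.: Average-case analysis of a nearest neighbor algorithm. In: IJCAI (1993)
8. Aizerman, M.A., Braverman, E.M., Rozonoer, L.I.: Theoretical foundations of the potential function method in pattern recognition learning. Autom. Remote Control **25** (1964)
9. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata (1962)
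10. Szedmak, S., Shawe-Taylor, J.: Multiclass learning at one-class complexity. Technical report, University of Southampton (2005)
11. Doğan, Ü., Glasmachers, T., Igel, C.: A unified view on multi-class support vector classification. JMLR **17** (2016)
12. Daniely, A., Sabato, S., Shalev-Shwartz, S.: Multiclass learning approaches: a theoretical comparison with implications. In: NIPS (2012)
13. Diakonikolas, I., Iakovidis, G., Ma, M.: Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428 (2026)
14. Christiansen, E.: An upper bound on prototype set size for condensed nearest neighbor. arXiv:1309.7676 (2013)
15. Hart, P.E.: The condensed nearest neighbor rule. IEEE Trans. Inf. Theory **14** (1968)
16. Magen, R., Shamir, O.: Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475 (2023)
17. Landa, B., Coifman, R.R., Kluger, Y.: Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. SIAM J. Math. Data Sci. **3** (2021)
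18. Cohn, H., Elkies, N.: New upper bounds on sphere packings I. Ann. of Math. **157** (2003)
19. Talagrand, M.: Mean Field Models for Spin Glasses, Vol. I. Springer (2011)

## 5 Appendix

### 5.1 Proofs of Theorems 2 and 3

Write $K_{ij}=K_\sigma(x_i,x_j)$. The following lemma uses a positive definite function that becomes negative at large separation. This is the device behind linear programming bounds for packings [18].

**Lemma 1.** *Let $x_1,\dots,x_n$ lie in the unit ball, let $a_i\ge0$, and let $M$ be positive semidefinite with $\operatorname{tr}M\le1$. Then*

$$\sum_{i,j}a_ia_jK_{ij}\|x_i-x_j\|_M^2\le\sigma^2\sum_{i,j}a_ia_jK_{ij}, \tag{5}$$

$$\sum_{i,j}a_ia_jK_{ij}\ge e^{-1/\sigma^2}\Big(\sum_ia_i\Big)^2. \tag{6}$$

*Proof.* For a standard Gaussian vector $\zeta$, we have $K_\sigma(x,x')=\mathbb E\,e^{\mathrm i\langle\zeta,x-x'\rangle/\sigma}$. Differentiating twice along a unit vector $u$ gives

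$$\Big(1-\frac{\langle u,x-x'\rangle^2}{\sigma^2}\Big)K_\sigma(x,x')=\mathbb E\big[\langle\zeta,u\rangle^2e^{\mathrm i\langle\zeta,x-x'\rangle/\sigma}\big]. \tag{7}$$

The right side is a positive semidefinite kernel. This proves (5) for $M=uu^\top$, and the spectral decomposition of $M$ gives the general case.

For (6), normalize so that $\sum_ia_i=1$. Then $\sum_{i,j}a_ia_j\|x_i-x_j\|^2\le2$, and Jensen's inequality applies. ∎

*Proof of Theorem 2.* Number the stored examples in order, and put $Q_T=\sum_{i,j\le T}r_{ij}$. When example $T$ is misclassified, its own class scores no more than some other class. All scores are nonnegative, so $\sum_{j<T}r_{Tj}\le0$. Since $r_{TT}=1$, induction gives

$$Q_T\le T. \tag{8}$$

Suppose the sequence is $\delta$-separated and $\sigma=\delta/2$. By (5), pairs with different labels carry at most a quarter of the sum $\sum a_ia_jK_{ij}$. With (6), this gives, for all $a\ge0$,

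$$\sum_{i,j}a_ia_jr_{ij}\ge\frac12\sum_{i,j}a_ia_jK_{ij}\ge\frac12e^{-4/\delta^2}\Big(\sum_ia_i\Big)^2. \tag{9}$$

Taking all $a_i=1$ and comparing with (8) yields $T\le2e^{4/\delta^2}$.

For two classes we use Novikoff's argument [9]. Put $s_i=1$ for class 1 and $s_i=-1$ for class 2, so that $r_{ij}=s_is_jK_{ij}$. Expand $e^{\langle x,x'\rangle}$ in $K_1$ as a power series. Every term is a positive semidefinite kernel, so keeping only the linear one gives

$$Q_T\ge\Big\|\sum_{i\le T}s_ie^{-\|x_i\|^2/2}x_i\Big\|^2\ge\frac{T^2\gamma^2}{e\,\|w_1-w_2\|^2}\ge\frac{T^2\gamma^2}{2e}.$$

Now (8) gives $T\le2e/\gamma^2$. ∎

*Proof of Theorem 3.* For $j<t$, put $\pi_{tj}=\alpha_t\alpha_jK_{tj}$. By (3), $0<\alpha_t\le1$ and $\sum_{j<t}\pi_{tj}=1-\alpha_t$. Hence

$$\sum_{i,j}\alpha_i\alpha_jK_{ij}=\sum_t\big(\alpha_t^2+2(1-\alpha_t)\big)\le2m .$$

Lemma 1 gives

$$\sum_t\sum_{j<t}\pi_{tj}\|x_t-x_j\|_M^2\le m\sigma^2,\qquad\sum_t\alpha_t\le\sqrt{2m}\,e^{1/(2\sigma^2)}=\sqrt2\,m^{3/4}. \tag{10}$$

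Condition on the feature vectors. Then $\hat\eta_t(x_t)=\sum_{j<t}\pi_{tj}e_{y_j}$ has fixed weights and independent labels. Its total variance is at most $\sum_{j<t}\pi_{tj}^2\le\alpha_t$. Its bias is

$$\sum_{j<t}\pi_{tj}\big(\eta(x_j)-\eta(x_t)\big)-\alpha_t\eta(x_t).$$

By convexity, the squared bias is at most $\lambda^2\sum_{j<t}\pi_{tj}\|x_t-x_j\|_M^2+\alpha_t$. Averaging over $t$ and using (10) bounds the mean squared error by $\lambda^2\sigma^2+2\sqrt2\,m^{-1/4}$. Since $x_t$ is independent of $\hat\eta_t$, this proves the upper bound.

The lower bound is a standard packing argument. Let $D=\lceil8\ln(2m)\rceil$ and $M=I_D/D$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ holds at most a fraction $e^{-D/8}$ of the cube. Greedy selection therefore gives $2m$ points of $\{\pm D^{-1/2}\}^D$ at mutual Euclidean distances at least $1$.

Let $X$ be uniform on these points. At each of them set $\eta=(\frac12\pm\theta,\frac12\mp\theta)$, with independent fair signs and $\theta=\lambda/(3\sqrt D)$. The Lipschitz condition holds because $2\sqrt2\,\theta\le\lambda/\sqrt D$. The test point is absent from the sample with probability at least $1/2$. In that case the expected squared error is at least $2\theta^2$. So the risk is at least $\theta^2$. ∎

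### 5.2 Preparation for Theorem 4

Let example $j$ have type $(A_j,y_j)$ and noise $\xi_j$. Put

$$\Lambda=2(q-1)L^2,\qquad\rho=\min\Big\{\frac1{100\Lambda},\frac1{4k}\Big\}.$$

Call the sample *regular* if

$$\big|\langle\xi_i,\xi_j\rangle-d\,[i=j]\big|\le\rho d\qquad\text{for all }i,j. \tag{11}$$

By the usual Chernoff bounds, each inequality fails with probability at most $2e^{-\rho^2d/8}$. If $\beta\le\rho^2/32$ and $d$ is large, the sample is therefore regular with probability at least $1-e^{-\beta d}$.

Fix a regular sample. From now on, probabilities refer to the noise $\xi$ of the query, whose density we denote by $g$. Let

$$E=\{\xi:\ |\langle\xi,\xi_j\rangle|\le\rho d\text{ for all }j\}.$$

Since $\|\xi_j\|^2\le2d$, we have $\mathbb P(E^c)\le2me^{-\rho^2d/4}$. We take $d_0\ge100\Lambda^2$ large enough to make this at most $1/(2000q)$. The proofs below use only

$$\mathbb P(E^c)\le\frac1{1000q}. \tag{12}$$

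Fix a vote (2). Let $D_j(\xi)=\|\xi-\xi_j\|^2$. For an interval $I=[u,v]$, define

$$V_j(\xi,I)=\varphi_j(D_j(\xi)+u)-\varphi_j(D_j(\xi)+v)\ge0 .$$

This quantity increases with $I$. Its sum over subintervals of $I$ with disjoint interiors is at most its value on $I$. We use the intervals

$$I_0=[0,4],\qquad I_0^+=[-1,5],\qquad I_1=[\Lambda-996,\Lambda].$$

Say that the type $(A,b)$ is *correct at $\xi$* if the rule assigns class $b$ to $(z_{A,b},\xi)$.

**Lemma 2.** *If two distinct types $(A,b)$ and $(A,c)$ are correct at $\xi$, then*

$$\sum_{j:\ y_j\in\{b,c\},\ A_j=A}V_j(\xi,I_0)\ >\sum_{j:\ y_j\in\{b,c\},\ A_j\ne A}V_j(\xi,I_1). \tag{13}$$

*Proof.* Expanding (4) gives

$$\|z_{A,b}-z_{B,y}\|^2=4[b\ne y]+L^2|A\triangle B|-2L\big([b\notin B]+[y\notin A]\big). \tag{14}$$

Correctness gives $(h_b-h_c)(z_{A,b},\xi)\ge0$ and $(h_c-h_b)(z_{A,c},\xi)\ge0$. By the tie rule, one of these is strict, so their sum is positive. The offsets cancel in the sum.

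Consider an example $j$ of class $b$. If $A_j=A$, the squared distances from $z_{A_j,b}$ to $z_{A,b}$ and $z_{A,c}$ are $0$ and $4$. The example contributes $V_j(\xi,I_0)$ to the sum. If $A_j\ne A$, then $A_j\cap A=\{b\}$, and the two squared distances are $\Lambda$ and $\Lambda+4-2L=\Lambda-996$. The example contributes $-V_j(\xi,I_1)$. Class $c$ is symmetric. ∎

For $\ell=1,\dots,100$, define

$$s_\ell=\Lambda-8\ell,\qquad J_\ell=[s_\ell-2,\ s_\ell+6],\qquad\tau_{j\ell}=\frac{s_\ell}{2d}\,\xi_j .$$

The intervals $J_\ell$ have disjoint interiors. Each remains inside $I_1$ when enlarged by $1$ at both ends.

**Lemma 3.** *Let $\xi\in E$ and $\xi'=\xi+\tau_{j\ell}$. Then $g(\xi)\le1.01\,g(\xi')$ and $V_j(\xi,I_0^+)\le V_j(\xi',J_\ell)$. Moreover, for $i\ne j$,*

$$V_i(\xi',J_\ell)\le V_i(\xi,I_1),\qquad V_i(\xi',I_0)\le V_i(\xi,I_0^+).$$

*Proof.* Write $s=s_\ell$ and $\tau=\tau_{j\ell}$. For every $i$,

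$$D_i(\xi')-D_i(\xi)=\frac sd\big(\langle\xi_j,\xi\rangle-\langle\xi_j,\xi_i\rangle\big)+\|\tau\|^2 .$$

By (11) and the definition of $E$, this differs from $-s[i=j]$ by at most $2s\rho+s^2/(2d)\le1$. The three inequalities for $V$ follow by inclusion of intervals. Finally,

$$\ln\frac{g(\xi)}{g(\xi')}=\langle\tau,\xi\rangle+\frac{\|\tau\|^2}2\le\frac{s\rho}2+\frac{s^2}{4d}\le0.0075 .\qquad∎$$

We record two consequences. First, if $p\ge0$ vanishes outside $E$, a change of variables gives

$$\mathbb E\,p(\xi)\le1.01\,\mathbb E\,p(\xi-\tau_{j\ell}). \tag{15}$$

Second, take $\xi,\xi'$ as in Lemma 3 with $V_j(\xi,I_0^+)>0$, and let $\mathcal J$ be any set of indices containing $j$. Since $u/(u+v)$ is nondecreasing in $u>0$ and nonincreasing in $v\ge0$,

$$\frac{V_j(\xi,I_0^+)}{V_j(\xi,I_0^+)+\sum_{i\in\mathcal J\setminus\{j\}}V_i(\xi,I_1)}\le\frac{V_j(\xi',J_\ell)}{\sum_{i\in\mathcal J}V_i(\xi',J_\ell)}. \tag{16}$$

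### 5.3 Proof of Theorem 4(i) for votes

Let $G$ be the set of $\xi$ at which all six types are correct, and let $\varepsilon=\mathbb P(G^c)$. The error is at least $\varepsilon/6$, so it suffices to show that $\varepsilon\ge0.3$.

For a site $A$, put

$$S_A=\{j:A_j=A\},\qquad R_A=\{j:y_j\in A,\ A_j\ne A\}.$$

The three sets $S_A$ partition the sample, and so do the three sets $R_A$. Also $S_A\cap R_A=\emptyset$. On $G$, Lemma 2 reads

$$H_A(\xi):=\sum_{i\in S_A}V_i(\xi,I_0)>\sum_{i\in R_A}V_i(\xi,I_1). \tag{17}$$

Define

$$Z(\xi)=\sum_i\big(V_i(\xi,I_0^+)+V_i(\xi,I_1)\big).$$

Set $p_j(\xi)=V_j(\xi,I_0^+)/Z(\xi)$ on $G\cap E$, and $p_j=0$ elsewhere. Summing (17) over the sites shows that, on $G\cap E$, we have $Z>0$ and $\sum_jp_j\ge1/2$.

We now move the mass $p_j$ along $\tau_{j\ell}$ and bound the total that arrives at a point $\xi'$:

$$F(\xi')=\sum_{\ell=1}^{100}\sum_jp_j(\xi'-\tau_{j\ell}).$$

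*Everywhere, $F\le100$.* By (16), with $\mathcal J$ the whole sample, each nonzero term is at most $V_j(\xi',J_\ell)/\sum_iV_i(\xi',J_\ell)$. For each $\ell$, these bounds sum to at most $1$.

*On $G$, $F\le3$.* Let $\xi'\in G$. Consider a nonzero term with $j\in R_A$, and put $\xi=\xi'-\tau_{j\ell}\in E$. Since $j\notin S_A$, Lemma 3 gives

$$Z(\xi)\ge\sum_{i\in S_A}V_i(\xi,I_0^+)\ge H_A(\xi').$$

The term is therefore at most $V_j(\xi',J_\ell)/H_A(\xi')$. We have $\sum_\ell V_j(\xi',J_\ell)\le V_j(\xi',I_1)$. So by (17) at $\xi'$, the terms with $j\in R_A$ sum to at most $1$. There are three sites.

Combining these two bounds with (12) and (15),

$$50(0.999-\varepsilon)\le\sum_{\ell=1}^{100}\sum_j\mathbb E\,p_j\le1.01\,\mathbb E\,F\le1.01(3+100\varepsilon).$$

Thus $\varepsilon\ge46.92/151>0.3$. ∎

### 5.4 Proof of Theorem 4(ii) for votes

For each type, let $P_{A,b}(\xi)$ and $N_{A,b}(\xi)$ be the sums of $V_j(\xi,I_0^+)$ and of $V_j(\xi,I_1)$, respectively, over the examples of that type. Put $N_b=\sum_{A\ni b}N_{A,b}$. Call $(A,b)$ *large at $\xi$* if $\xi\in E$ and $P_{A,b}>N_b/4$.

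Fix $\xi\in E$. At each site that has a correct type, set aside one correct type $(A,c)$ with the smallest value of $P_{A,c}$. By Lemma 2, every other correct type $(A,b)$ at that site satisfies

$$2P_{A,b}\ge P_{A,b}+P_{A,c}>N_b-N_{A,b}.$$

For each class $b$, also set aside the type with $N_{A,b}>N_b/2$, if there is one. At most $2q^2$ types have been set aside, and every remaining correct type is large.

Now fix a class $b$. For an example $j$ of type $(A,b)$, set

$$p_j(\xi)=\frac{V_j(\xi,I_0^+)}{P_{A,b}(\xi)+N_b(\xi)}$$

if $(A,b)$ is large at $\xi$, and $p_j(\xi)=0$ otherwise. Each large type contributes more than $1/5$ to $\sum_{j:y_j=b}p_j$.

Apply (16) with $\ell=1$ and $\mathcal J=\{j:y_j=b\}$. It gives $\sum_{j\in\mathcal J}p_j(\xi'-\tau_{j1})\le1$ for every $\xi'$. By (15), the expected number of large types of class $b$ is at most $5.05$.

There are $q^2$ classes and $q^3$ types. The accuracy is therefore at most

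$$\frac{2q^2+5.05\,q^2}{q^3}+\mathbb P(E^c)\le\frac8q=\frac8{\sqrt C}.\qquad∎$$

### 5.5 Proof of Theorem 4 for truncated votes

The next lemma is the Gaussian integration by parts identity that is standard for spin glasses [19].

**Lemma 4.** *Let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\|v_i\|\le R$, and $\|v_i-v_j\|^2\ge d$ for $i\ne j$. Given $t>0$ and reals $a_i$, let $\pi(\xi)$ be the probability vector proportional to $\exp(a_i+2t\langle\xi,v_i\rangle)$. Then*

$$\mathbb E\big[1-\max_i\pi_i\big]\le\frac{R\sqrt{2\ln N}}{td}.$$

*Proof.* Put $\mu(\xi)=\sum_i\pi_iv_i$. Differentiation gives

$$\operatorname{div}\mu=t\sum_{i,j}\pi_i\pi_j\|v_i-v_j\|^2\ge td\Big(1-\sum_i\pi_i^2\Big)\ge td\big(1-\max_i\pi_i\big).$$

Integration by parts gives $\mathbb E\operatorname{div}\mu=\mathbb E\langle\xi,\mu\rangle$. This is at most $\mathbb E\max_i\langle\xi,v_i\rangle\le R\sqrt{2\ln N}$. ∎

If at most $k$ examples are retained, a $k$-truncated vote is an ordinary vote. Otherwise, let $\mathcal N(\xi)$ consist of the $k$ retained indices with smallest $D_j(\xi)$. Let $\Gamma(\xi)$ be the gap between the $k$-th and $(k+1)$-th smallest retained values. Put $\Delta=2qL^2+4$, which bounds all the squared distances in (14).

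We first show that $\Gamma$ is usually large. For each retained $k$-set $S$, put $v_S=\sum_{j\in S}\xi_j$. Then $\|v_S\|\le k\sqrt{2d}$. For $S\ne S'$, let $n=|S\triangle S'|\in[2,2k]$. By (11),

$$\|v_S-v_{S'}\|^2\ge nd-n^2\rho d\ge d .$$

Apply Lemma 4 with $t=1$ and $N\le m^k$ to the weights $\pi_S\propto\exp(-\sum_{j\in S}D_j)$. It gives $\mathbb E[1-\max_S\pi_S]\le2k^{3/2}\sqrt\beta$. If $\Gamma\le2\Delta$, the second largest weight is at least $e^{-2\Delta}$ times the largest, so $1-\max_S\pi_S\ge e^{-2\Delta}/2$. By Markov's inequality, for small enough $\beta$,

$$\mathbb P(\Gamma\le2\Delta)\le4e^{2\Delta}k^{3/2}\sqrt\beta\le\frac1{2000q}.$$

Now replace $E$ by $E\cap\{\Gamma>2\Delta\}$, and replace $V_j(\xi,I)$ by $[j\in\mathcal N(\xi)]\,V_j(\xi,I)$. The bound (12) still holds.

A move from $\xi\in E$ to $\xi'=\xi+\tau_{j\ell}$ changes each difference $D_i-D_{i'}$ by at most $\Lambda+2\le\Delta$. Hence $\mathcal N(\xi')=\mathcal N(\xi)$ and $\Gamma(\xi')>\Delta$. In particular, Lemma 3 remains true.

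Wherever $\Gamma>\Delta$, the queries of all types have the same $k$ nearest retained examples, namely $\mathcal N$. So Lemma 2 holds there too. Secs. 5.3 and 5.4 use Lemma 2 only at points of $E$ and at their translates by some $\tau_{j\ell}$. Both proofs therefore apply unchanged. ∎

### 5.6 Proof of Theorem 4(i) for signed Gaussian votes

Put $t=1/(2\sigma^2)$ and $\theta=e^{-t}$. Define $G$ as in Sec. 5.3. We show that $\mathbb P(G)\le1/2$, which gives error at least $1/12$.

*Wide kernels.* Fix $\xi$ and let $U=\sum_j\alpha_je^{-tD_j(\xi)}$. For a type $(A,b)$, let $c$ be the other class in $A$, and let $a$ be the class outside $A$. Summing over the six types and using (14),

$$\sum_{(A,b)}(h_b-h_c)(z_{A,b},\xi)=U\big(1+\theta^\Lambda-\theta^4-\theta^{\Lambda-996}\big),$$

$$\sum_{(A,b)}(h_b-h_a)(z_{A,b},\xi)=U\big(1+\theta^\Lambda-\theta^{\Lambda-1996}-\theta^{\Lambda-996}\big).$$

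The first bracket is $-992t+O(t^2)$. It is therefore negative for $0<t\le t_0$, where $t_0$ is an absolute constant. The second bracket equals

$$(1-\theta^{\Lambda-1996})-\theta^{\Lambda-996}(1-\theta^{996}),$$

which is positive because $\Lambda-1996>996$.

If $\xi\in G$, the first sum is positive and the second is nonnegative. For $t\le t_0$ this forces both $U<0$ and $U\ge0$. So $G$ is empty.

*Narrow kernels.* Let $n=t/t_0\ge1$, and let $A=\{1,2\}$. Consider the examples of classes 1 and 2 with $\alpha_j\ne0$. If there are none, then $h_1=h_2$ and $G$ is empty. Otherwise, over these examples, put

$$W_j=|\alpha_j|^{1/n}e^{-t_0D_j(\xi)},\qquad\pi_j=\frac{W_j}{\sum_iW_i},\qquad\nu=\tfrac12e^{-t_0\Lambda}.$$

By (11), Lemma 4 applies to the vectors $\xi_j$ with $R=\sqrt{2d}$. For small enough $\beta$ it gives

$$\mathbb E\big[1-\max_j\pi_j\big]\le\frac{2\sqrt\beta}{t_0}\le\frac\nu2 .$$

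So with probability at least $1/2$, some $j$ has $\pi_j>1-\nu$. For that $j$,

$$\sum_{i\ne j}W_i^n\le\Big(\sum_{i\ne j}W_i\Big)^n<(2\nu W_j)^n=e^{-t\Lambda}W_j^n .$$

At either query $(z_{A,1},\xi)$ or $(z_{A,2},\xi)$, the contribution of example $i$ to $h_1-h_2$ has absolute value between $e^{-t\Lambda}W_i^n$ and $W_i^n$. Thus example $j$ determines the sign of $h_1-h_2$, and that sign is the same at both queries. One of the two is misclassified, so $\xi\notin G$. This completes the proof of Theorem 4. ∎

### 5.7 Proof of Theorem 1

Suppose Algorithm 1 makes at most $T$ mistakes. Run it on $m$ independent examples, and output the vote that it holds just before a uniformly chosen step. This vote has expected error at most $T/m$. Theorem 2 gives $T\le2e/\gamma^2$ for two classes. With $\delta=\sqrt2\gamma$, it gives $T\le2e^{2/\gamma^2}$ for any number of classes. Taking $m=\lceil25T\rceil$ proves both upper bounds.

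For the lower bound, use the triangle with $d=\lfloor1/(9\gamma^2)\rfloor$, and take $\beta<1/8$ from Theorem 4 with $k=1$. Condition the noise on $\|\xi\|^2\le2d$. This changes the law of one example by at most $e^{-d/8}$ in total variation.

For small $\gamma$, every conditioned example satisfies $\|x\|^2\le3d$. Divide the features by $\sqrt{3d}$, which preserves the family of votes. The vectors $w_c=(0,e_c,0)/\sqrt3$ then give margin $1/(3\sqrt d)\ge\gamma$.

If $C>3$, give the other classes probability zero and take $w_c=0$ for them. A correct prediction remains correct when their scores are deleted, so Theorem 4 still applies.

For $m\le e^{\beta d}$, every learner that outputs a vote therefore has expected error at least

$$\frac{1-e^{-\beta d}}{20}-(m+1)e^{-d/8}.$$

This exceeds $1/25$ once $\gamma$ is below an absolute constant. Hence $m_C(\gamma)\ge e^{\beta d}\ge e^{\beta_0/\gamma^2}$, with $\beta_0=\beta/18$. ∎
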